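# A Short Proof of Auslender's Theorem on the Fenchel Dual Functional

Claude

*Autonomous unpublished manuscript*

**Abstract.** A differentiable strongly convex function is minimized over the intersection of finitely many closed convex sets in $\mathbb R^n$ whose relative interiors meet. Auslender proved that a dual sequence with bounded values and subgradients tending to zero is minimizing, and that the associated primal sequence converges to the solution. We prove this by adding two inequalities, one for each of two test points. No duality theorem, recession analysis, or subsequence is used. The proof gives an error bound and does not need bounded dual values. It also yields Auslender's theorems on separable costs and on logarithmic entropy, under his assumptions.

**Key Words.** Convex analysis, Fenchel duality, stationary sequences, error bounds, decomposition methods.

## 1. Introduction

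Auslender (Ref. 1) found two properties common to the duals of the problems of Han and Lou (Ref. 2), Bertsekas, Hosein, and Tseng (Refs. 3 and 4), and Censor and Lent (Ref. 5). Under a relative interior condition, a dual sequence whose subgradients tend to zero is minimizing, and it induces a primal sequence converging to the solution. The difficulty is that the dual level sets may be unbounded.

His main result, Theorem 3.1 in Ref. 1, treats the Han and Lou problem for sequences with bounded dual values. Its proof splits each multiplier along a constancy space, bounds one component by a recession argument, and passes to the limit in the duality gap. The other two problems receive separate proofs.

The shortest earlier route known to us goes through the later theory of Auslender, Cominetti, and Crouzeix (Ref. 6); see also Chapters 3–5 in Ref. 7. One identifies the conjugate of the dual functional with the closure of the perturbation function, and finds the origin in the relative interior of its domain. One then factors out a subspace along which the dual is constant and proves that the projected dual sequence is bounded. This gives dual convergence. The primal solution is recovered using the absence of a duality gap.

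The proof below omits these steps, because it never bounds the dual sequence or any component of it. A dual subgradient $c$ is the constraint residual of a primal point. We choose two points near a relative interior feasible point, with residuals in the directions $c$ and $-c$. The first is inserted in the definition of the dual functional, and the second is used to restore feasibility. The sum of the two resulting inequalities bounds the gap between the dual value and the primal optimal value by a multiple of $\|c\|$, when $c$ is small. The contribution is this proof. The convergence statements are essentially known, and the sources of the ingredients are given in Remarks 3.1 and 3.2.

Section 2 fixes the notation. Section 3 contains the estimate (Proposition 3.1) and the main theorem (Theorem 3.1), followed by the two other problems and the polyhedral case. Section 4 recalls the application to a Gauss–Seidel method. The notation of convex analysis is that of Ref. 8.

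## 2. Preliminaries

**2.1. Stationary Sequences.** Let $f$ be a closed proper convex function. A sequence $\{y^k\}$ is *stationary* if there are $c^k\in\partial f(y^k)$ with $c^k\to0$, and *minimizing* if $f(y^k)\to\inf f$. Following Refs. 1 and 9, we write $f\in\mathscr F$ if all stationary sequences are minimizing. We write $f\in\mathscr F_1$ if this holds for those along which $f$ is bounded above. Thus $\mathscr F\subset\mathscr F_1$.

The inner product is $(\cdot,\cdot)$. The indicator and support functions of a set $C$ are $\delta(\cdot\mid C)$ and $\delta^*(\cdot\mid C)$. We use three textbook facts from Ref. 8.

- **(R1)** A proper convex function is continuous relative to the relative interior of its domain (Theorem 10.1).
- **(R2)** If $f$ is closed, proper, and convex, then $\partial f^*(t)$ is the set of maximizers of $(t,\cdot)-f$. If there is exactly one, $f^*$ is differentiable at $t$ (Theorems 23.5 and 25.1).
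- **(R3)** If $f_1,f_2$ are proper and convex, and $\operatorname{dom}f_1$ is open and meets $\operatorname{dom}f_2$, then $\partial(f_1+f_2)=\partial f_1+\partial f_2$ (Theorem 23.8).

**2.2. General Problem and Its Dual.** Given a proper convex function $F$ on $\mathbb R^N$ and an affine map $r:\mathbb R^N\to\mathbb R^l$, consider

$$\text{(P)}\qquad \alpha=\inf\,(F(w)\mid r(w)=0),$$

with dual functional

$$g(y)=\sup\,\big((y,r(w))-F(w)\mid w\in\operatorname{dom}F\big).\tag{1}$$

A point $w$ attaining this supremum is called a *maximizer for* $y$. Restricting (1) to feasible points gives

$$g(y)\ge-\alpha,\qquad\forall y.\tag{2}$$

Our basic assumption is:

**(H)** $\alpha$ is finite, and $r(z)=0$ for some $z\in\operatorname{ri}\operatorname{dom}F$.

## 3. Asymptotic Behavior of the Dual Functional

One estimate serves for all three problems.

**Proposition 3.1.** Under (H), there are $\eta>0$ and $K\ge0$ such that, whenever $w$ is a maximizer for $y$ and $c=r(w)$ satisfies $\|c\|\le\eta$,

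$$0\le g(y)+\alpha\le K\|c\|,\qquad F(w)\le\alpha+K\|c\|.\tag{3}$$

**Proof.** Subtracting $\alpha$ from $F$, we may assume that $\alpha=0$, so that $g\ge0$. By (R1), $F$ is bounded above by some $M\ge0$ on a neighborhood $U$ of $z$ in $\operatorname{aff}\operatorname{dom}F$. The map $r$ sends this affine hull onto a linear subspace $V$, and sends $z$ to $0$. An affine surjection is open, so $r(U)$ contains all vectors of $V$ of norm at most some $\epsilon>0$.

Set $\theta=\|c\|/\epsilon$. Since $c\in V$, there are $u^+,u^-\in U$ with

$$\theta\,r(u^\pm)=\pm c;$$

if $c=0$, take $u^\pm=z$. Inserting $u^+$ in (1), we get

$$g(y)+F(w)=(y,c)=\theta\,(y,r(u^+))\le\theta\,(g(y)+M).\tag{4}$$

The point $(w+\theta u^-)/(1+\theta)$ is feasible, so $F$ is nonnegative there. By convexity,

$$0\le F(w)+\theta M.\tag{5}$$

Adding (4) and (5) gives

$$(1-\theta)\,g(y)\le2\theta M.$$

If $\theta\le1/2$, then $g(y)\le4\theta M$, and (4) gives $F(w)\le\theta M$. Take $\eta=\epsilon/2$ and $K=4M/\epsilon$. □

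**3.1. The Han and Lou Problem.** For closed convex sets $C_1,\dots,C_m$ in $\mathbb R^n$, consider

$$\text{(P1)}\qquad\alpha=\inf\Big(q(x)\Bigm| x\in\bigcap_{i=1}^mC_i\Big),$$

under the following assumptions:

**(A1)** $q$ is differentiable on $\mathbb R^n$ and, for some $\rho>0$,

$$q(\lambda u+(1-\lambda)x)\le\lambda q(u)+(1-\lambda)q(x)-\lambda(1-\lambda)\rho\|u-x\|^2,\quad\forall u,x,\ \forall\lambda\in\,]0,1[;$$

**(A2)** $\bigcap_{i=1}^m\operatorname{ri}C_i\ne\varnothing$.

By strong convexity, (P1) has a unique solution $x^*$, and $q-(t,\cdot)$ has a unique minimizer for each $t$. By (R2), this minimizer is $\nabla q^*(t)$. The Fenchel dual functional is

$$g(y)=q^*(\bar y)+\sum_{i=1}^m\delta^*(-y_i\mid C_i),\qquad\bar y=\sum_{i=1}^my_i.\tag{6}$$

The next statement contains Theorem 3.1 in Ref. 1, where it is also assumed that $\sup_kg(y^k)<+\infty$.

**Theorem 3.1.** Under (A1) and (A2), there are $\eta>0$ and $K\ge0$ such that

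$$\rho\,\|\nabla q^*(\bar y)-x^*\|^2\le g(y)+\alpha\le K\|c\|,\qquad\text{whenever } c\in\partial g(y),\ \|c\|\le\eta.\tag{7}$$

Consequently, every stationary sequence $\{y^k\}$ for $g$ is minimizing, and $x^k=\nabla q^*(\bar y^k)$ converges to $x^*$.

**Proof.** For $w=(x,d_1,\dots,d_m)$, set

$$F(w)=q(x)+\sum_{i=1}^m\delta(d_i\mid C_i),\qquad r(w)=(x-d_1,\dots,x-d_m).$$

Then (P) is (P1), and (1) is (6). Since $\operatorname{ri}\operatorname{dom}F=\mathbb R^n\times\prod_i\operatorname{ri}C_i$, Assumption (H) holds.

Let $c\in\partial g(y)$ and $x=\nabla q^*(\bar y)$. By (R3) and (R2), $c_i=x-d_i$, where $d_i$ maximizes $(-y_i,\cdot)$ over $C_i$. Hence $w=(x,d_1,\dots,d_m)$ is a maximizer for $y$ with $r(w)=c$. Proposition 3.1 now gives the second inequality in (7).

The function $\psi=q-(\bar y,\cdot)$ satisfies (A1) and attains its minimum $-q^*(\bar y)$ at $x$. Thus $(1-\lambda)\rho\|x^*-x\|^2\le\psi(x^*)-\psi(x)$ for $0<\lambda<1$. Letting $\lambda\to0$ and using $x^*\in C_i$, we obtain

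$$\rho\|x^*-x\|^2\le q(x^*)+q^*(\bar y)+\sum_{i=1}^m(-y_i,x^*)\le\alpha+g(y).$$

This proves (7). The last assertion follows from (7) and (2). □

**Remark 3.1.** Inequality (4) adapts the classical way of bounding multipliers with a Slater point. The convex combination behind (5) is the device used by Robinson (Ref. 10) for error bounds. Stepping in two opposite directions is also how one proves that a convex function is locally Lipschitz, and (3) could be derived from that property of the perturbation function. The first inequality in (7) is standard; see Beck and Teboulle (Ref. 11), or Proposition 2.2 in Ref. 12.

What shortens the proof is that $g(y)$ occurs on the right of (4) with the small factor $\theta$, so it can be absorbed on the left. Neither $y$ nor $g(y)$ has to be bounded beforehand. Moreover, (5) compares $F(w)$ directly with the primal optimal value, so no duality theorem is required.

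**3.2. The Bertsekas, Hosein, and Tseng Problem.** Without strong convexity, primal convergence comes from the following routine observation.

**Proposition 3.2.** Let $F$ be closed, let $\alpha$ be finite, and let (P) have a unique solution $w^*$. If $\{w^k\}$ is bounded, $r(w^k)\to0$, and $\limsup F(w^k)\le\alpha$, then $w^k\to w^*$ and $F(w^k)\to\alpha$.

**Proof.** Every limit point is feasible and has value at most $\alpha$, so it equals $w^*$. Hence $w^k\to w^*$, and $\liminf F(w^k)\ge F(w^*)=\alpha$. □

Let $A$ be an $(m,n)$ matrix with columns $A_j$, let $b\in\mathbb R^m$, and set $C=\{x:Ax=b\}$. Consider

$$\text{(P2)}\qquad\alpha=\inf\,(q(x)\mid x\in C),\qquad q(x)=\sum_{j=1}^nf_j(x_j),$$

under the following assumptions:

**(B1)** each $f_j$ is closed, proper, convex, essentially strictly convex, and cofinite (that is, $f_j^*$ is finite);

**(B2)** $C\cap\operatorname{ri}\operatorname{dom}q\ne\varnothing$.

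In one variable, essential strict convexity is strict convexity on the domain. Also,

$$f_j(t)\ge|t|-\max\{f_j^*(1),f_j^*(-1)\},$$

so $q$ has compact level sets. Therefore (P2) has a unique solution $x^*$.

For $F=q$ and $r(x)=Ax-b$, the functional (1) is

$$h(p)=\sum_{j=1}^nf_j^*(A_j^tp)-(p,b).$$

Each $f_j^*$ is finite, hence subdifferentiable, and it is differentiable by (R2) and strict convexity. The maximizer for $p$ is $x(p)$, where $x_j(p)=(f_j^*)'(A_j^tp)$, and $\nabla h(p)=Ax(p)-b$.

**Theorem 3.2** (Theorem 3.3 in Ref. 1). Under (B1) and (B2), $h\in\mathscr F$, and $\nabla h(p^k)\to0$ implies $x(p^k)\to x^*$.

**Proof.** If $\nabla h(p^k)\to0$, Proposition 3.1 gives $h(p^k)\to-\alpha$ and $\limsup q(x(p^k))\le\alpha$. By (2), $\{p^k\}$ is minimizing. The sequence $\{x(p^k)\}$ lies in a level set of $q$, so Proposition 3.2 applies. □

**3.3. The Censor and Lent Problem.** With $A,b,C$ as above, consider

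$$\text{(P3)}\qquad\alpha=\inf\,(q(x)\mid x\in C),$$

where $q(x)=-\sum_j\log x_j$ for $x>0$, and $q(x)=+\infty$ otherwise. The assumptions are:

**(C1)** $Ax=0$ and $x\ge0$ imply $x=0$;

**(C2)** $Az=b$ for some $z>0$.

By (C1) and compactness of the unit sphere, there is $\gamma>0$ with

$$\|Ax\|\ge\gamma\|x\|,\qquad\forall x\ge0.\tag{8}$$

So $C\cap\mathbb R^n_+$ is compact. As $q$ is closed and strictly convex on its domain, (P3) has a unique solution $x^*$.

For $F=q$ and $r(x)=Ax-b$, the functional (1) has the open domain $\{p:A^tp<0\}$, on which

$$h(p)=-\sum_{j=1}^n\log(-A_j^tp)-(p,b)-n.$$

There, the maximizer for $p$ is given by $x_j(p)=-1/A_j^tp$, and $\nabla h(p)=Ax(p)-b$.

**Theorem 3.3** (Theorem 3.4 in Ref. 1). Under (C1) and (C2):

(i) on each level set $\{p:h(p)\le\mu\}$, the $x_j(p)$ lie between two positive constants and $\nabla h$ is Lipschitz;

(ii) $h\in\mathscr F$, and $\nabla h(p^k)\to0$ implies $x(p^k)\to x^*$.

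**Proof.** (i) We use the computation in Ref. 1. With $t_j=-A_j^tp=1/x_j(p)$,

$$h(p)+n=\sum_{j=1}^n(z_jt_j-\log t_j).$$

Each term is bounded below and tends to $+\infty$ as $t_j\to0$ or $t_j\to+\infty$. On a level set, each $t_j$ therefore stays in a compact subinterval of $]0,+\infty[$, where $t\mapsto1/t$ is Lipschitz.

(ii) The proof of Theorem 3.2 applies. This time, $\{x(p^k)\}$ is bounded by (8), since $Ax(p^k)\to b$. □

**3.4. The Polyhedral Case.** Section 2.2 in Ref. 1 allows relative interiors to be omitted for polyhedral sets. The convergence statements hold under this reading too, although we do not claim the bound (7) for it.

**Theorem 3.4.**

(i) Assume (A1), and assume (A2) with $\operatorname{ri}C_i$ replaced by $C_i$ for each polyhedral $C_i$. Then every stationary sequence $\{y^k\}$ for (6) is minimizing, and $\nabla q^*(\bar y^k)\to x^*$.

(ii) Theorem 3.2 holds with (B2) weakened to $C\cap\operatorname{dom}q\ne\varnothing$.

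**Proof.** Keep $F$ and $r$ from Section 3.1 or 3.2, write $g$ for the dual functional, and normalize $\alpha=0$. The existence of a unique solution and the description of the dual subgradients did not use relative interiors. Thus a stationary sequence $\{y^k\}$ has maximizers $w^k$ with $r(w^k)\to0$.

For the feasible point $z$ given by the assumption, the cone generated by $\operatorname{dom}F-z$ is a product of subspaces and polyhedral cones. In case (ii), this is because $\operatorname{dom}F$ is a product of intervals. The cone is therefore generated by finitely many vectors $u_j-z$, with $u_j\in\operatorname{dom}F$ (Section 19 in Ref. 8).

It follows that $r(w^k)=\sum_j\lambda_j^kr(u_j)$ with $\lambda_j^k\ge0$. By Carathéodory's theorem for cones, the vectors $r(u_j)$ with $\lambda^k_j>0$ can be taken linearly independent. There are finitely many such families, so $\theta_k=\sum_j\lambda_j^k\to0$. With $M=\max_jF(u_j)$, we obtain, as in (4),

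$$g(y^k)+F(w^k)=\sum_j\lambda_j^k\,(y^k,r(u_j))\le\theta_k\,(g(y^k)+M).\tag{9}$$

Since $g\ge0$, this gives $\limsup F(w^k)\le0$. The sequence $\{w^k\}$ is bounded, because $q$ has bounded level sets and, in case (i), $x^k-d_i^k\to0$. By Proposition 3.2, $w^k$ converges to the solution and $F(w^k)\to0$. Then (9) gives $g(y^k)\to0$. □

**Remark 3.2.** The assumption in (ii) is that of Tseng and Bertsekas (Ref. 4). The use of finitely many generators follows the proof that convex functions are upper semicontinuous on polytopes (Ref. 13). A related criterion for stationary sequences to be minimizing, in terms of continuity at infinity, is given in Ref. 14.

## 4. Application to a Gauss–Seidel Method

For completeness, we recall how these results are used in Theorem 4.1 in Ref. 1. The argument of this section is Auslender's, with his assumptions (E2) and (E4) left out.

Let $\varphi(y)=\varphi_0(y)+\sum_{i=1}^m\varphi_i(y_i)$, where all terms are closed, proper, and convex. Start from $y^0\in\operatorname{dom}\varphi$. For $i=1,\dots,m$ in turn, let $y_i^{k+1}$ minimize

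$$\varphi(y_1^{k+1},\dots,y_{i-1}^{k+1},\,\cdot\,,y_{i+1}^k,\dots,y_m^k)+\tfrac12\|\cdot-y_i^k\|^2.$$

**Theorem 4.1.** Suppose that $\inf\varphi$ is finite and $\varphi\in\mathscr F_1$. Suppose also that $\varphi_0$ has an open domain on which it is differentiable, and that $\nabla\varphi_0$ is Lipschitz on each level set of $\varphi$. Then $\{y^k\}$ is well defined, stationary (from $k=1$ on), and minimizing.

**Proof.** Each subproblem has a closed proper objective with bounded level sets, and so has a solution. Let $y^{i,k}$ be the point reached after updating block $i$. No update increases $\varphi$, and

$$\varphi(y^{k+1})+\tfrac12\|y^{k+1}-y^k\|^2\le\varphi(y^k).$$

Hence all $y^{i,k}$ lie in one level set, and $y^{k+1}-y^k\to0$. By (R3) and the optimality conditions of the subproblems, the vector with blocks

$$\nabla_i\varphi_0(y^{k+1})-\nabla_i\varphi_0(y^{i,k})-(y_i^{k+1}-y_i^k)$$

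belongs to $\partial\varphi(y^{k+1})$. It tends to zero by the Lipschitz assumption, and $\varphi\in\mathscr F_1$ completes the proof. □

**Remark 4.1.** Under (A1) and (A2), the theorem applies to (6), since $\nabla q^*$ is Lipschitz by strong convexity. Theorem 3.1 then shows that the primal points $\nabla q^*(\bar y^k)$ converge to $x^*$.
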